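# Approximating Connected Submodular Maximization in Graphs of Bounded Link Density

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Connected Submodular Max (CSM) problem we are given an undirected graph $G(V,E)$ and a value oracle for a nonnegative submodular function $f$ on $V$, which need not be monotone. The goal is to maximize $f(S)$ over the sets $S$ for which $G[S]$ is connected. [Schieber and Vahidi 2023] asked for approximation algorithms or hardness results for this problem, on general graphs or on specific classes.

We give a randomized polynomial time $\mathcal O(\sigma)$-approximation algorithm, where $\sigma$ is a parameter of $G$ that we call its *link density*. The ratio is constant on planar graphs, on graphs that exclude a fixed minor or topological minor, on bounded degree graphs, and on unit disk graphs. For the version in which $f$ is defined on edges and a connected edge set is sought, the ratio is constant on all graphs. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the dependence on $\sigma$ is optimal up to a factor $\mathcal O(\log^2\sigma)$, already for weighted Connected Max Cut.

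**Keywords and phrases** approximation algorithms, submodular maximization, connectivity, max-cut, spanning trees

## 1 Introduction

An instance of the Connected Submodular Max (CSM) problem consists of an undirected graph $G(V,E)$ and a submodular function $f\colon 2^V\to\mathbb R_{\ge0}$. We seek a set $S$ of maximum value such that $G[S]$ is connected. There is no budget on $|S|$. The difficulty is that $f$ need not be monotone, so the vertices added to connect a good set may destroy its value. Special cases include the weighted Connected Max Cut (CMC) problem and the vertex-weighted Max Leaf Tree (MLT) problem.

We bound the approximability of CSM by a single graph parameter. Delete a set $U$ of vertices, and let each remaining component join one pair of its neighbors in $U$. Roughly, the *link density* $\sigma$ is the largest ratio of edges to vertices in a simple graph on $U$ obtained in this way. Our main result is a randomized $\mathcal O(\sigma)$-approximation algorithm (Theorem 11). It has the following consequences.

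| Class of graphs | Ratio |
|---|---|
| planar, unit disk, interval, or claw-free | $\mathcal O(1)$ |
| maximum degree $k$, treewidth $k$, or no induced $K_{1,k}$ | $\mathcal O(k)$ |
| some spanning tree has maximum degree $k$ | $\mathcal O(k)$ |
| no $K_h$ minor | $\mathcal O(h\sqrt{\log h})$ |
| no subdivision of $K_h$ | $\mathcal O(h^2)$ |

One algorithm handles all these classes. Its running time is a fixed polynomial, and it needs neither $\sigma$ nor an embedding or a geometric representation. The hidden constant is large, and we have not optimized it. Since line graphs are claw-free, we also get a constant ratio for maximizing a nonnegative submodular function over the connected *edge* sets of an arbitrary graph.

The linear dependence is nearly optimal. Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For large constant $k$, we prove a lower bound of $\Omega(k/\log^2k)$ on the ratio for MLT in graphs of maximum degree $k$, and for weighted CMC in graphs with $\sigma\le k$ (Theorem 14).

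The algorithm rests on an extremal result. In a 3-connected graph with arbitrary nonnegative vertex weights, some spanning tree carries a $1/(64\sigma)$ fraction of the total weight on its leaves (Theorem 8). This is tight up to the constant. Leaves can be deleted in any combination without disconnecting the graph, so a suitable random spanning tree reduces the 3-connected case to an unconstrained problem. Separators of size one or two can force large sets of vertices to be deleted together. We treat these sets as indivisible pieces and choose among them by a randomized greedy procedure.

The same method gives an $\mathcal O(\sigma)$ ratio when $S$ must be a connected dominating set, and hence for the weighted Max Leaf Spanning Tree (MLST) problem (Theorem 12).

### 1.1 Motivation and Prior Art

Schieber and Vahidi [19] motivate CSM by image segmentation and by the placement of sensors that must communicate. They report that no nontrivial algorithm or hardness result is known, and ask about both general graphs and specific classes. Our constant ratio covers the usual models of these two applications: pixel and voxel grids, and unit disk graphs.

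Hajiaghayi et al. [9] gave an $\mathcal O(\log n)$-approximation for unweighted CMC, where $n=|V|$, and an approximation scheme for CMC on graphs of bounded genus. The unweighted ratio was improved to $\mathcal O(\log\log n)$ in [19]. Gandhi et al. [7] obtained ratio $\mathcal O(\log n)$ for weighted CMC and MLT. Lee, Nagarajan and Shen [16] allowed the cut function to come from a second graph. They obtained ratio 2 when the constraint graph has bounded treewidth, with extensions to planar and related classes. All these algorithms use the particular form of the objective.

On complete graphs CSM is unconstrained submodular maximization. There the ratio 2 is achievable [4] and is optimal in the value oracle model [6]. On a subdivided star, the connected sets containing the center form an integer lattice, for which Gottschalk and Peis [8] gave ratio 3. We know of no earlier constant ratio for general $f$ even on trees. Maximizing a *monotone* function over connected sets of bounded size is a different problem; see Cervenjak et al. [5].

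Connected graphs of minimum degree 3 have spanning trees with $n/4$ leaves [13]. With vertex weights the picture changes, and MLST is hard to approximate within a polynomial factor [12]. The bucketing method of [7] handles one scale of weights at a time and loses a logarithm. Theorem 8 handles all scales at once.

We use several standard tools: the analysis of a greedy algorithm by weight thresholds [14], multiplicative weights, and triconnected components [10]. Our final selection step adapts the random greedy method of Buchbinder et al. [3] to overlapping sets.

Section 2 contains the definitions. Section 3 presents the algorithm and proves that its output is connected. Section 4 bounds its ratio, Section 5 proves the lower bound, and Section 6 lists open problems.

## 2 Preliminaries and Problem Definitions

The graph $G$ is simple and undirected. We assume that it is connected, since components can be solved separately, and that $n\ge3$. For $X\subseteq V$, let $N(X)$ be the set of vertices outside $X$ that have a neighbor in $X$. The degree of $v$ in a graph $H$ is $d_H(v)$. For vertex weights $w$ we write $w(X)=\sum_{v\in X}w(v)$. All weights are nonnegative.

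A function $f$ is *submodular* if $f(A)+f(A')\ge f(A\cup A')+f(A\cap A')$ for all $A,A'$. It is given by an oracle that returns rational values. A randomized algorithm has ratio $\rho$ if its output is always feasible and has expected value at least $1/\rho$ times the optimum. We consider only nonempty solutions, as the empty set can be tested separately.

Weighted CMC is the case of CSM in which $f(S)$ is the total weight of the edges leaving $S$. The MLT problem asks for a subtree whose leaves have maximum weight. Apart from trees with at most two vertices, which can be enumerated, it is the case $f(S)=w(N(S))$ [19]. The MLST problem requires the tree to be spanning.

For $U\subseteq V$, define the set family
$$\mathcal N_G(U)=\{N(C): C\text{ is a component of }G-U\}.$$
A *link graph* on $U$ is a simple graph $\Lambda$ with vertex set $U$ whose edges can be assigned to distinct members of $\mathcal N_G(U)$, so that each edge is contained in its assigned set. The *link density* $\sigma=\sigma(G)$ is the least number $\sigma\ge1$ such that $|E(\Lambda)|\le\sigma|U|$ for every $U$ and every link graph $\Lambda$ on $U$. Clearly $\sigma\le n$.

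▶ **Lemma 1.** *For every class in the table of Section 1, $\sigma$ is bounded by the listed expression. Moreover, $\sigma(B)\le\sigma(G)$ for every block $B$ of $G$.*

**Proof.** The edges of a link graph can be routed through distinct components of $G-U$, so $G$ contains a subdivision of every link graph. Hence $\sigma\le3$ for planar graphs and $\sigma\le k$ for treewidth $k$. The last two rows follow because graphs with no $K_h$ minor have average degree $\mathcal O(h\sqrt{\log h})$ [15], and graphs with no subdivision of $K_h$ have average degree $\mathcal O(h^2)$ [2].

If $G$ has no induced $K_{1,k}$, each vertex of $U$ is adjacent to fewer than $k$ components of $G-U$. All degrees in a link graph are then less than $k$. This also covers bounded degree graphs, claw-free graphs, and unit disk graphs, which have no induced $K_{1,6}$. If $G$ has a spanning tree of maximum degree $k$, then $G-U$ has at most $k|U|$ components for nonempty $U$.

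In an interval graph, the components of $G-U$ occupy disjoint segments. At most $2|U|$ of them contain an endpoint of an interval of $U$. The others lie in gaps between consecutive endpoints, and components in the same gap have the same neighborhood. Thus $\sigma\le4$.

Finally, let $U\subseteq V(B)$. Each component of $B-U$ extends to a component of $G-U$ with the same neighborhood. So $\mathcal N_B(U)\subseteq\mathcal N_G(U)$. ◀

The next lemma does not require any independence.

▶ **Lemma 2.** *Let $g$ be nonnegative and submodular, let $A$ be a fixed set, and let $0\le q\le p\le1$. Suppose that a random set $Y$ contains each element of $A$ with probability at least $p$, and each other element with probability at most $q$. Then $\mathbb E[g(Y)]\ge(p-q)\,g(A)$.*

**Proof.** Put $y_v=\Pr[v\in Y]$. The Lovász extension of $g$ is convex [17], so Jensen's inequality gives
$$\mathbb E[g(Y)]\ \ge\ \int_0^1 g(\{v:y_v\ge\theta\})\,d\theta .$$
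The integrand is nonnegative, and it equals $g(A)$ for $q<\theta\le p$. ◀

## 3 The Algorithm for CSM

By trying all vertices, we may assume that we know a vertex $r$ of an optimal solution. We describe a solution by the vertices that it omits. A set $D\subseteq V\setminus\{r\}$ is *feasible* if $G-D$ is connected. Its value is $g(D)=f(V\setminus D)$. The function $g$ is nonnegative and submodular.

The algorithm first samples, without querying $f$, a collection of deletions that can be combined safely. It then optimizes over this collection.

### 3.1 Finding a heavy removable set

A vertex set $D$ of a connected graph $B$ is *removable* if $B-D$ is nonempty and connected, and every vertex of $D$ has a neighbor outside $D$. Equivalently, $B-D'$ is nonempty and connected for every $D'\subseteq D$. Subsets of removable sets are removable. A removable set consists of leaves of some spanning tree.

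For the rest of this subsection $B$ is 2-connected. A set $W\subseteq V(B)$ is *inseparable* if, for every $Z\subseteq W$ with $|Z|\le2$, the set $W\setminus Z$ lies in one component of $B-Z$.

Fix an inseparable set $W$. For each nonempty $U\subseteq W$ we define a *load* $a_U(v)$ for every $v\in U$. It measures how many other deletions in $U$ may be obstructed by deleting $v$. If $|U|\le3$, let $a_U(v)=3$. Otherwise, construct three graphs on $U$.

- In $J_U$, two vertices are adjacent if they are adjacent in $B$ or belong to a common member of $\mathcal N_B(U)$. For $Z\subseteq U$, two vertices of $U\setminus Z$ are connected in $J_U-Z$ exactly when they are connected in $B-Z$. Hence $J_U$ is 3-connected.
- $H_U$ is a 3-connected spanning subgraph of $J_U$ with at most $3|U|$ edges. Every 3-connected graph has such a subgraph, and it can be found in polynomial time [18].
- $\Lambda_U$ is built greedily. Scan the members of $\mathcal N_B(U)$. If the current member contains a pair that is not yet an edge, add one such pair as an edge and assign it to this member. The result is a link graph.

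Let
$$a_U(v)=2+d_{\Lambda_U}(v)+2d_{H_U}(v).$$
In both cases,
$$a_U(U)\le(14+2\sigma(B))|U|\le16\,\sigma(B)\,|U|. \tag{1}$$

A plain greedy algorithm fails to find a heavy removable set. In a wheel it may take the hub, after which it can take at most two rim vertices. Algorithm 1 therefore adds up the loads of each vertex over all weight thresholds, and ignores the vertices for which this total is too high.

**Algorithm 1** HeavySet$(B,W,w)$, for $w(W)>0$.

1. Order $W$ as $v_1,\dots,v_k$ by nonincreasing weight. Let $U_i=\{v_1,\dots,v_i\}$ and $\delta_i=w(v_i)-w(v_{i+1})$, where $w(v_{k+1})=0$.
2. Give $v_j$ the *price* $\pi(v_j)=\sum_{i\ge j}\delta_i\,a_{U_i}(v_j)$.
3. Let $\lambda=\pi(W)/w(W)$. Call $v$ *cheap* if $\pi(v)\le2\lambda w(v)$.
4. Start with $D=\emptyset$. For $j=1,\dots,k$, add $v_j$ to $D$ if it is cheap and $D\cup\{v_j\}$ is removable.
5. Return $D$.

We also need a random version, SampleSet$(B,W)$. Start with unit weights on $W$, and run HeavySet $T=300\,n\lceil\log_2n\rceil$ times. After each run, halve the weights of the vertices returned. Output one of the $T$ sets uniformly at random.

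### 3.2 Pieces and slots

We now define sets called *pieces* and partition them into groups called *slots*. A *selection* is a family with at most one piece from each slot. It is *disjoint* if its pieces are pairwise disjoint.

The *root* $r_B$ of a block $B$ of $G$ is its vertex closest to $r$. Each $v\ne r$ is a nonroot vertex of exactly one block. We first define pieces within a block. If $B$ is a single edge $r_Bv$, it has one slot, whose only piece is $\{v\}$.

Otherwise $B$ is 2-connected. Subdivide one edge at $r_B$ by a new vertex $t_B$, and call the result $B^+$. For $D\subseteq V(B)\setminus\{r_B\}$, the components of $B^+-D$ are those of $B-D$, with $t_B$ added to the component of $r_B$.

We use the decomposition of $B^+$ into triconnected components [10], in its standard form as an SPQR tree rooted at the edge $r_Bt_B$. It is computable in polynomial time and has the following properties.

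Each node $\mu$ represents a connected subgraph $B_\mu$ with two *poles* $s,t$. No other vertex of $B_\mu$ is incident to an edge outside $B_\mu$, and $B^+$ has an $s$–$t$ path that uses no edge of $B_\mu$. The root represents $B^+$ without the edge $r_Bt_B$, and has poles $r_B,t_B$. A leaf represents a single edge. An internal node has a *skeleton* $K_\mu$ containing $s$ and $t$. The graph $B_\mu$ is obtained by replacing each skeleton edge with the graph of a child, whose poles are the ends of that edge. Internal nodes have three types.

- *Series:* $K_\mu$ is an $s$–$t$ path with at least two edges. No child is a series node.
- *Parallel:* $K_\mu$ consists of at least two parallel edges between $s$ and $t$.
- *Rigid:* $K_\mu+st$ is simple and 3-connected.

Let $W_\mu=V(K_\mu)\setminus\{s,t\}$. These sets partition $V(B)\setminus\{r_B\}$. The pieces *belonging to* $\mu$ are as follows.

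- If $\mu$ is rigid, each $v\in W_\mu$ has its own slot, whose only piece is $\{v\}$.
- If $\mu$ is a series node with skeleton $s=v_0,v_1,\dots,v_k=t$, it has one slot. Its pieces are the *arcs* $[i,j]$ for $1\le i\le j\le k-1$. The arc $[i,j]$ consists of $v_i,\dots,v_j$ and all vertices of the children between them. Its *ends* are $v_i$ and $v_j$.

To pass from blocks to $G$, let $v^\downarrow$ consist of $v$ and all vertices that $v$ separates from $r$, and put $X^\downarrow=\bigcup_{v\in X}v^\downarrow$. Each piece $X$ of a block gives the piece $X^\downarrow$ of $G$, in the same slot. There are $\mathcal O(n^2)$ pieces.

▶ **Lemma 3.** *Every feasible set $D$ is the union of a disjoint selection.*

**Proof.** Feasibility gives $v^\downarrow\subseteq D$ for every $v\in D$. The sets $v^\downarrow$ are nested or disjoint. The maximal ones with $v\in D$ are those for which $v$ is a nonroot vertex of a block whose root is not in $D$. So it suffices to decompose $D\cap V(B)$ for each block $B$ with $r_B\notin D$. For such a block $B-D$ is connected, and the case of a single edge is trivial.

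Traverse the SPQR tree from its root. At a rigid node $\mu$, take the piece $\{v\}$ for every $v\in D\cap W_\mu$. At a series node with $D\cap W_\mu\ne\emptyset$, let $v_i$ and $v_j$ be the first and last vertices of this set. They separate everything between them from $r_B$, so the arc $[i,j]$ lies in $D$. Take this arc and skip the children inside it. Continue into all other children. Each vertex of $D\cap V(B)$ is covered exactly once. ◀

### 3.3 Sampling a menu

The union of an arbitrary selection need not be feasible. We therefore restrict the pieces to a random subfamily, the *menu*.

Consider a rigid node $\mu$ with poles $s,t$, and a set $Z\subseteq W_\mu$. By the properties of the decomposition, two vertices of $K_\mu-Z$ are connected in $B^+-Z$ exactly when they are connected in $(K_\mu+st)-Z$. In particular, $W_\mu$ is inseparable in $B$.

Each rigid or parallel node $\mu$ independently samples a vertex set $L_\mu\subseteq W_\mu$ and an edge set $F_\mu\subseteq E(K_\mu)$. It fixes two distinct, internally disjoint $s$–$t$ paths in $K_\mu$, and lets $P$ be one of them, chosen uniformly. It then uses one of two modes, each with probability $1/2$.

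- *Vertex mode.* Let $F_\mu=\emptyset$. If $\mu$ is rigid, let $L_\mu=\text{SampleSet}(B,W_\mu)\setminus V(P)$. If $\mu$ is parallel, let $L_\mu=\emptyset$.
- *Edge mode.* Let $L_\mu=\emptyset$. Take three spanning trees of $K_\mu+st$ with no edge common to all three, and choose one uniformly. Let $F_\mu$ consist of the edges of $K_\mu$ that lie neither in this tree nor in $P$.

The three trees exist by an observation of Jaeger [11]. The graph $K_\mu+st$ is 3-edge-connected, so doubling its edges makes it 6-edge-connected. The doubled graph has three edge-disjoint spanning trees by the Tutte–Nash-Williams theorem, and matroid union finds them in polynomial time.

▶ **Lemma 4.** *The skeleton $K_\mu$ stays connected when any subset of $L_\mu\cup F_\mu$ is deleted.*

**Proof.** The graph $K_\mu+st$ stays connected. In vertex mode this holds because $L_\mu$ is removable in $B$. In edge mode a spanning tree survives. In both modes $P$ survives and can replace the edge $st$. ◀

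Next, in each 2-connected block $B$, mark every vertex of $V(B)\setminus\{r_B\}$ as *exposed* independently with probability $1/2$. Within this block, $r_B$ and $t_B$ are not exposed. A node is *active* if neither of its poles is exposed. The menu consists of the pieces $X^\downarrow$ for the following $X$:

1. the piece of each block that is a single edge;
2. a piece $\{v\}$ of an active rigid node $\mu$, if $v$ is exposed and $v\in L_\mu$;
3. an arc of an active series node $\nu$, if its ends are exposed, and either $\nu$ is the root or $\nu$ corresponds to an edge of $F_\mu$ for its active parent $\mu$.

▶ **Lemma 5.** *The union of any selection from the menu is feasible, whether or not the selection is disjoint.*

**Proof.** Fix a 2-connected block $B$, and let $D$ be the union of its selected pieces before $\downarrow$ is applied. We first show that $B-D$ is connected.

Call a node *swallowed* if it is a child inside a selected arc, or a descendant of such a child. All vertices of a swallowed node, including its poles, are in $D$. If $\mu$ is not swallowed, a vertex of $W_\mu$ can enter $D$ only through a piece belonging to $\mu$. Call a series node *broken* if one of its arcs is selected. We prove three claims for every node $\mu$ that is not swallowed.

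(a) Every pole of $\mu$ that lies in $D$ is exposed. If $\mu$ is not a leaf, at most one pole lies in $D$.

(b) Every component of $B_\mu-D$ contains a pole.

(c) If neither pole lies in $D$ and $\mu$ is not broken, then the poles are connected in $B_\mu-D$.

We prove (a) from the root down. It holds at the root. Assume it for an internal node $\mu$, and consider the children that are not swallowed.

- If $\mu$ is inactive, none of its pieces is in the menu. So $D$ contains at most one vertex of $K_\mu$, which is an exposed pole.
- If $\mu$ is active and parallel, $D$ contains no vertex of $K_\mu$.
- If $\mu$ is an active series node, $D$ meets $K_\mu$ only in its selected arc, if any. A child outside the arc has at most one pole in $D$, and this pole is an exposed end.
- If $\mu$ is active and rigid, $D$ meets $K_\mu$ only in exposed vertices of $L_\mu$. A nonleaf child has a vertex other than its poles, since $B^+$ is simple, and its poles separate this vertex from $r_B$. So they do not both lie in the removable set $L_\mu$.

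In each case (a) holds for the children.

We prove (b) and (c) from the leaves up. They are trivial at leaves. For an internal node $\mu$, obtain $K'$ from $K_\mu-D$ by deleting the edges of broken children. By (c) for the children, each edge of $K'$ is realized by a path in $B_\mu-D$. By (b) for the children, every vertex of $B_\mu-D$ can reach a vertex of $K'$ in this graph. It therefore suffices to check (b) and (c) in $K'$.

- If $\mu$ is inactive, it has no selected piece and no broken child. By (a), $K'$ is $K_\mu$ with at most one pole deleted. This is connected for all three types.
- If $\mu$ is an active series node, it has no series child, and hence no broken child. So $K'$ is the whole path unless $\mu$ is broken. In that case $K'$ consists of two paths, each containing a pole.
- If $\mu$ is active and is rigid or parallel, $K'$ is connected by Lemma 4.

The poles of the root are adjacent in $B^+$ and are not in $D$. By (b), $B^+-D$ is connected, and so is $B-D$. The same conclusion is trivial for a block that is a single edge.

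Now write $D_B$ for this set in block $B$. The union of the selection is $\bigcup_B D_B^\downarrow$. Let $x\ne r$ lie outside this union, and let $B$ be the block in which $x$ is a nonroot vertex. There is a path from $x$ to $r_B$ in $B-D_B$. A vertex that separates some vertex of this path from $r$ also separates $x$ from $r$, so the whole path avoids the union. Repeating the argument from $r_B$, we reach $r$. ◀

### 3.4 Choosing pieces from the menu

**Algorithm 2** Connected submodular maximization with root $r$.

1. Sample a menu, and let $D_0=\emptyset$.
2. For $t=0,\dots,n-1$:
   - Let $\mathcal A_t$ be the set of menu pieces whose slots have not been used. Solve the linear program
   $$\max\ \sum_{X\in\mathcal A_t}x_X\bigl(g(D_t\cup X)-g(D_t)\bigr)$$
   subject to $x\ge0$, to $\sum_{X\ni v}x_X\le1$ for every vertex $v$, and to $\sum_{X\in\mathcal S}x_X\le1$ for every slot $\mathcal S$.
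   - Draw at most one piece, taking $X$ with probability $x_X/(2n)$. If $X$ is drawn, mark its slot as used and let $D_{t+1}=D_t\cup X$. Otherwise let $D_{t+1}=D_t$.
3. Return $S=V\setminus D_n$.

Pieces are nonempty, so $\sum_Xx_X\le n$ and the draw is well defined. The algorithm runs in polynomial time, and its output is connected by Lemma 5.

## 4 The Approximation Ratio of the Algorithm

We first show that the loads bound the number of obstructed deletions. This implies that Algorithm 1 returns a heavy set, and hence that every piece enters the menu with probability $\Omega(1/\sigma)$. We then show that choosing from the menu loses only a constant factor.

### 4.1 Bounding the number of blocked vertices

▶ **Lemma 6.** *Let $H$ be a 3-connected spanning subgraph of a simple graph $J$, and let $D$ be a vertex set such that $J-D$ is connected. Then $J-D$ has at most $2\sum_{v\in D}d_H(v)$ cut vertices.*

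**Proof.** Call an edge of $H$ with exactly one end in $D$ a *spoke*. We charge at most two cut vertices to each spoke. Assume that $J-D$ has a cut vertex, and consider its tree of blocks and cut vertices. Let $\ell$ be the number of leaves of this tree. The *interior* $A^\circ$ of a block $A$ consists of its vertices that are not cut vertices.

If $A^\circ$ is nonempty, its neighbors in $H$ separate it from the vertices of $J-D$ outside $A$. So it has at least three such neighbors, each of which is a cut vertex in $A$ or a vertex of $D$. Hence at least two spokes end in the interior of each leaf block. Likewise, at least one spoke ends in the interior of each block that has exactly two cut vertices and a nonempty interior.

In a tree with $\ell$ leaves, the degrees that are at least 3 sum to at most $3\ell$. So at most $3\ell$ cut vertices are equal or adjacent to a tree node of degree at least 3. At most $\ell$ cut vertices lie in leaf blocks. Charge these at most $4\ell$ vertices to the at least $2\ell$ spokes that end in interiors of leaf blocks.

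Every remaining cut vertex $u$ lies in exactly two blocks, each with exactly two cut vertices. If one of them has a nonempty interior, charge $u$ to a spoke that ends there. Such a spoke is charged at most twice. Otherwise both blocks are single edges, and $u$ has degree 2 in $J-D$. Since $d_H(u)\ge3$, some spoke ends at $u$, and we charge $u$ to it. ◀

Let $B$ and $W$ be as in Section 3.1. A removable set $D$ *blocks* $u$ if $u\in D$ or $D\cup\{u\}$ is not removable.

▶ **Lemma 7.** *If $D\subseteq U\subseteq W$ and $D$ is removable, then $D$ blocks at most $a_U(D)$ vertices of $U$.*

**Proof.** The empty set blocks no vertex, since $B$ is 2-connected. This also settles the case $|U|\le3$, where every load is 3. Let $|U|\ge4$, and let $u\in U$ be blocked.

**Case 1.** Either $u\in D$, or $u$ is the only neighbor outside $D$ of some vertex of $D$. There are at most $2|D|$ such vertices.

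Outside Case 1, every vertex of $D$ has a neighbor outside $D\cup\{u\}$. So does $u$, because $B-D$ is connected and has at least two vertices. Hence $B-D-u$ must be disconnected.

**Case 2.** Some component $C$ of $B-D-u$ misses $U$. Then $C$ is a component of $B-U$. Since $B-D$ is connected, $N(C)\setminus D=\{u\}$. Since $B$ is 2-connected, $|N(C)|\ge2$.

If $u$ has a neighbor in $D$ in the graph $\Lambda_U$, charge $u$ to that edge. Otherwise, some pair in $N(C)$ is not an edge of $\Lambda_U$, so the greedy construction assigned an edge to $N(C)$. This edge does not contain $u$, so it lies inside $D$. Charge $u$ to it. It determines $N(C)$, and hence $u$. Each edge of $\Lambda_U$ that meets $D$ is thus charged at most once, and this case accounts for at most $\sum_{v\in D}d_{\Lambda_U}(v)$ vertices.

**Case 3.** Every component of $B-D-u$ meets $U$. Then $u$ is a cut vertex of the connected graph $J_U-D$. By Lemma 6, there are at most $2\sum_{v\in D}d_{H_U}(v)$ such vertices.

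The three bounds add up to $a_U(D)$. ◀

### 4.2 Bounding the weight of the removable set

▶ **Theorem 8.** *For an inseparable set $W$ in a 2-connected graph $B$, Algorithm 1 returns a removable set $D\subseteq W$ with*
$$w(D)\ge \frac{w(W)}{64\,\sigma(B)}.$$
*In particular, in a 3-connected graph with nonnegative vertex weights, a spanning tree whose leaves carry at least a $1/(64\sigma)$ fraction of the total weight can be found in polynomial time.*

**Proof.** We have $w(X)=\sum_i\delta_i|X\cap U_i|$ for every $X\subseteq W$. By (1),
$$\pi(W)=\sum_i\delta_i\,a_{U_i}(U_i)\le16\,\sigma(B)\,w(W),$$
so $\lambda\le16\,\sigma(B)$. Let $C$ be the set of cheap vertices. The other vertices weigh at most $\pi(W)/(2\lambda)$ in total, so $w(C)\ge w(W)/2$.

Fix $i$. Each vertex of $C\cap U_i$ was either accepted, or rejected because a subset of $D\cap U_i$ blocked it. Since subsets of removable sets are removable, $D\cap U_i$ blocks all of $C\cap U_i$. Lemma 7 gives $|C\cap U_i|\le a_{U_i}(D\cap U_i)$. Multiplying by $\delta_i$ and summing over $i$, we get
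$$\frac{w(W)}2\ \le\ w(C)\ \le\ \pi(D)\ \le\ 2\lambda\,w(D)\ \le\ 32\,\sigma(B)\,w(D).$$
In a 3-connected graph the whole vertex set is inseparable, which gives the last claim. ◀

The order $1/\sigma$ cannot be improved. Take a clique on $k\ge4$ vertices of weight 1, and attach a new vertex of weight 0 to each triple. This graph is 3-connected and has treewidth $k-1$, so $\sigma<k$. At most two clique vertices can be leaves of a spanning tree. Long cycles show that 2-connectivity does not suffice in the last claim.

▶ **Lemma 9.** *Every piece belongs to the menu with probability at least $1/(2^{12}\sigma)$.*

**Proof.** Consider SampleSet$(B,W)$ for a block $B$. By Theorem 8 and Lemma 1, each run multiplies the total weight by at most $1-1/(128\sigma)$. If $v\in W$ is returned in $c$ of the runs, then $2^{-c}\le n\,e^{-T/(128\sigma)}$. Using $\sigma\le n$ and the choice of $T$,
$$c\ \ge\ \frac{1.44\,T}{128\sigma}-\log_2n\ \ge\ \frac{T}{128\sigma}.$$
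So SampleSet contains $v$ with probability at least $1/(128\sigma)$.

For a piece $\{v\}$ of a rigid node, the exposure conditions hold with probability at least $1/8$. Independently, the node uses vertex mode with probability $1/2$, and $P$ avoids $v$ with probability at least $1/2$. Together with SampleSet, this gives at least $1/(2^{12}\sigma)$.

For an arc, at most two ends must be exposed, and at most four other vertices must be unexposed. This has probability at least $2^{-6}$. If there is a parent $\mu$, the relevant edge independently lies in $F_\mu$ with probability at least $\frac12\cdot\frac13\cdot\frac12$. The product is $1/768$. The remaining pieces are always in the menu. ◀

### 4.3 Bounding the value of the selection

▶ **Lemma 10.** *Fix the menu, and let $A$ be the union of a disjoint selection from it. Then $\mathbb E[g(D_n)]\ge g(A)/8$.*

**Proof.** Let $\mathcal P_t$ consist of the pieces of this selection whose slots are unused after $t$ rounds. Let $Y_t$ be the union of $D_t$ and these pieces. The indicator vector of $\mathcal P_t$ is feasible for the linear program. As the pieces are disjoint, submodularity shows that its objective value is at least $g(Y_t)-g(D_t)$. Hence
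$$\mathbb E[g(D_{t+1})]\ \ge\ \Bigl(1-\frac1{2n}\Bigr)\mathbb E[g(D_t)]+\frac1{2n}\,\mathbb E[g(Y_t)].$$

In each round, a given vertex lies in the drawn piece with probability at most $1/(2n)$. The same bound holds for the use of a given slot. So $Y_t$ contains each vertex of $A$ with probability at least $1-t/(2n)$, and each other vertex with probability at most $t/(2n)$. Lemma 2 gives $\mathbb E[g(Y_t)]\ge(1-t/n)\,g(A)$.

Unroll the recurrence, using $g(\emptyset)\ge0$ and $(1-\frac1{2n})^n\ge\frac12$. This yields
$$\mathbb E[g(D_n)]\ \ge\ \frac1{4n}\sum_{t=0}^{n-1}\Bigl(1-\frac tn\Bigr)g(A)\ \ge\ \frac{g(A)}8.$$
◀

We can now prove the main theorem.

▶ **Theorem 11.** *For every undirected graph $G$ and every nonnegative submodular function $f$, running Algorithm 2 from every root and returning the best output gives a randomized polynomial time $2^{15}\sigma(G)$-approximation for CSM.*

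**Proof.** Let $S^*$ be optimal, and consider a root $r\in S^*$. By Lemma 3, $D^*=V\setminus S^*$ is the union of a disjoint selection. Fix this selection, and let $A$ be the union of its pieces that enter the menu. Then $A\subseteq D^*$. By Lemma 9, each vertex of $D^*$ lies in $A$ with probability at least $1/(2^{12}\sigma)$. Lemmas 10 and 2 now give
$$\mathbb E[f(S)]\ \ge\ \frac{\mathbb E[g(A)]}8\ \ge\ \frac{g(D^*)}{2^{15}\sigma}\ =\ \frac{f(S^*)}{2^{15}\sigma}.$$
◀

With Lemma 1, this proves the table in Section 1. An edge set forms a connected subgraph exactly when it is connected in the line graph. So the edge version has a constant ratio on all graphs.

▶ **Theorem 12.** *Maximizing a nonnegative submodular function over the connected dominating sets of a connected graph $G$ has a randomized polynomial time $2^{16}\sigma(G)$-approximation. So does weighted MLST.*

**Proof.** Connected dominating sets are the complements of removable sets. Run Algorithm 2 using only the menu pieces that consist of one vertex of $G$. Every subset of $D_n$ is then the union of a selection, so $D_n$ is removable by Lemma 5.

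Let $D^*$ be an optimal removable set, and take $r\notin D^*$. It contains no cut vertex, so $\{v\}$ is a piece of $G$ for each $v\in D^*$. No series slot contains three of these pieces, since deleting the outer two would disconnect the middle one. Hence $D^*$ splits into two sets, each the union of a disjoint selection of such pieces. By submodularity and nonnegativity, one of the two has value at least $g(D^*)/2$. Apply the proof of Theorem 11 to that set. For MLST, take $g(D)=w(D)$. ◀

## 5 Hardness of Approximation

We reduce from Independent Set in graphs of bounded degree.

▶ **Theorem 13** ([1]). *There is $c_0>0$ such that, for every sufficiently large constant $\Delta$, approximating Maximum Independent Set within $c_0\Delta/\log^2\Delta$ on graphs of maximum degree $\Delta$ is NP-hard under randomized reductions.*

▶ **Theorem 14.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is $c>0$ such that, for every sufficiently large constant $k$, no randomized polynomial time algorithm has ratio $ck/\log^2k$ for MLT on graphs of maximum degree at most $k$, or for weighted CMC on graphs with $\sigma\le k$.*

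**Proof.** Put $\Delta=k-1$. Let $Q$ be a graph with $q$ vertices, $m\ge1$ edges, maximum degree at most $\Delta$, and independence number $\alpha$. Let $L=2\Delta(\Delta+3)^2$.

*Construction.* Arrange gadgets in a complete $m$-ary tree with levels $0,\dots,L-1$. A gadget at level $i$ has *mass* $m^{-i}$, so each level has total mass 1. Each gadget contains a copy of $V(Q)$, whose members are its *choice vertices*. It also contains a path on $q$ further vertices, its *spine*, joined to the choice vertices by a perfect matching. The first vertex of the spine is the *gate*.

The children of a gadget are indexed by the edges of $Q$. The gate of child $uv$ is adjacent to the copies of $u$ and $v$ in the parent. For constant $\Delta$, the construction has polynomial size.

For MLT, give each choice vertex the mass of its gadget as its weight. All other weights are 0. The maximum degree is at most $k$.

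For CMC, contract each spine into its gate. Give each edge between a gate and a choice vertex of the same gadget the mass of that gadget. All other edges have weight 0. To bound $\sigma$, consider a subdivision of a nonempty simple graph inside this instance. A branch vertex that is a choice vertex has degree at most $k$. If all branch vertices are gates, a deepest one has degree at most 2 in the subdivision, since its paths to other branch vertices must use its two edges to the parent gadget. So every nonempty subgraph of a link graph has a vertex of degree at most $k$, and $\sigma\le k$.

*The optimum is at least $L\alpha$.* In every gadget, delete the copies of a maximum independent set of $Q$. Each nonroot gate keeps a neighbor in its parent, so the remaining set is connected. In both instances, each level contributes $\alpha$.

*Recovering an independent set.* Let $S$ be a connected set. For MLT, take $S$ to be the internal vertices of the given tree, so that its value is at most $w(N(S))$. (A tree with no internal vertex has value at most 2 and satisfies (2) below trivially.)

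Let $\Gamma$ be the highest gadget that meets $S$. The gadget $\Gamma$, its parent, and the whole last level contribute at most $3q$ together. Every other contributing gadget is a proper descendant of $\Gamma$ that meets $S$, so its gate lies in $S$.

For such a gadget, let $X$ be the set of its choice vertices outside $S$, and let $e(X)$ be the number of edges of $Q$ inside $X$. The gadget contributes at most $|X|$ times its mass. Deleting one end of each edge inside $X$ leaves an independent set of size at least $|X|-e(X)$. Let $\beta\ge0$ be the size of the largest independent set found in this way. Then $|X|\le\beta+e(X)$.

For each edge inside $X$, the whole subtree of the corresponding child misses $S$, because $S$ is connected. Over all the gadgets considered, these subtrees are disjoint, since each has a parent that meets $S$. Their roots therefore have total mass at most 1. A parent has $m$ times the mass of its child, so the terms $e(X)$, weighted by mass, sum to at most $m$. Since $m\le\Delta q$ and $q\le(\Delta+1)\alpha$, the value of the solution is at most
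$$L\beta+m+3q\ \le\ L\beta+(\Delta+3)^2\alpha. \tag{2}$$

An algorithm with ratio $\rho\le\Delta$ thus yields
$$\mathbb E[\beta]\ \ge\ \frac\alpha\rho-\frac{\alpha}{2\Delta}\ \ge\ \frac{\alpha}{2\rho}.$$
As $\beta\le\alpha$, we have $\beta\ge\alpha/(4\rho)$ with probability at least $1/(4\rho)$. Repetition gives a $4\rho$-approximation for Independent Set with high probability. Theorem 13 completes the proof. ◀

## 6 Conclusions and Future Research

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best ratio for CSM on graphs of link density at most a large constant $k$ lies between $\Omega(k/\log^2k)$ and $\mathcal O(k)$. The same bounds hold for maximum degree $k$. The remaining logarithmic gap is open.

Our lower bound does not apply to graphs that exclude a fixed minor. It would be interesting to know whether these admit a ratio independent of the excluded minor, if the running time may depend on it. Even on trees and planar graphs, we do not know whether the unconstrained ratio 2 can be attained.

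Finally, our decomposition uses undirected connectivity. A natural next question is whether planar digraphs admit a constant ratio when every vertex of $S$ must be reachable from a root within $S$.
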